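# CRP-Tree without labels: Sharp thresholds for detecting a hidden binary trait

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRP-Tree model grows a phylogeny with $N$ tips, $B$ of them blue and the rest red, in which a new tip attaches to a tip of its own color with relative weight $\alpha$. We ask whether this preference can be detected after the colors are erased. For every fixed $\alpha>1$ and every sequence $B=B_N$, we determine when the law of the ranked tree shape is contiguous to the Yule law and when the two laws are asymptotically singular. A consistent test exists if and only if $\min(B,N-B)\gg\sqrt N$ and $|B-N/2|$ is of larger order than an explicit threshold. The threshold is $N^{3/4}$ for $\alpha<3+2\sqrt3$, is $N^{3/4}(\log N)^{-1/4}$ at $\alpha=3+2\sqrt3$, and is $N^{3/2-\alpha^2/(\alpha+1)^2}$ above this value. In particular, an exactly balanced trait cannot be detected consistently for any fixed $\alpha$. If the planarity of the tree is also observed, the critical value drops to $3+2\sqrt2$. All thresholds are attained by tests computable in linear time.

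## 1 Introduction

A trait that influences how lineages branch may leave a signature in a phylogeny even if the trait is never measured. Zhang, Preising, Schumer and Palacios (2023) introduced the CRP-Tree model to test for association between a phylogeny and an observed binary trait. Its parameter $\alpha\ge1$ controls the preference for same-color attachments. At $\alpha=1$, the ranked tree shape follows the Yule law, which is also the law of the Tajima coalescent. In simulations with up to 200 tips, they found that cherry counts, pitchfork counts and distances between ranked shapes hardly change with $\alpha$. This leads to the question studied here: **when can any statistic of the uncolored tree reveal that $\alpha>1$?**

The closest earlier work concerns recursive trees. If colors are drawn independently, the sequence of attachments in the CRP-Tree is, apart from the initial condition, a community weighted recursive tree of Bhamidi et al. (2020). Their Theorem 3.8 gives its limiting degree distribution, which differs from the null one when the blue frequency is a constant in $(0,1)$ other than $1/2$. These degrees require the planar tree, and their limit says nothing when the frequency tends to $0$, $1/2$ or $1$. For a closely related model, the same authors remark that the balanced case appears difficult. Ben-Hamou and Velona (2023) study a variant in which nodes arrive in pairs of opposite types. They estimate its parameter consistently from the time-labeled tree, and ask how much of their analysis survives when nodes arrive singly.

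In phylogenetics, Popovic and Rivas (2014) study the topology of multitype Yule trees, and Dragomir et al. (2022) study identifiability for multitype pure-birth models. Fallesen et al. (2026) develop neutrality tests from samples of ranked shapes. These works do not give a detection boundary for a single ranked shape.

We find this boundary for every fixed $\alpha>1$ and all trait frequencies. The trait cannot be detected consistently if it is too rare, and also if it is too evenly balanced. The width of the undetectable window around $B=N/2$ has a phase transition in $\alpha$. Below the critical value, a simple count of long branches attains the boundary. From the critical value on, one does better by asking whether long branches cluster in the tree.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 proves the impossibility results and Section 5 constructs the tests. Section 6 discusses limitations, and one martingale estimate is proved in the Appendix.

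## 2 Preliminaries

Fix $\alpha>1$, let $1\le B\le N-1$, and set
$$\theta=\frac{\alpha-1}{\alpha+1},\qquad \lambda=\frac{\alpha}{\alpha+1}=\frac{1+\theta}2,\qquad p=\frac BN,\qquad m=2p-1 .$$
We code blue as $+1$ and red as $-1$. Let $\sigma_1,\dots,\sigma_N$ be a uniformly random ordering of $B$ blues and $N-B$ reds, and let $M_k=(\sigma_1+\dots+\sigma_k)/k$.

The **CRP-Tree** starts from tip 1. At step $k=1,\dots,N-1$, a tip $A_{k+1}\in\{1,\dots,k\}$ splits in two. The left child is the new tip $k+1$, of color $\sigma_{k+1}$. The right child keeps the name and color of $A_{k+1}$. Given the colors, the attachments are independent, with
$$\mathbb P(A_{k+1}=u\mid\sigma)=\pi_k(\sigma_u),\qquad \pi_k(s)=\frac{1+\theta s\sigma_{k+1}}{k(1+\theta\sigma_{k+1}M_k)}\in\Big[\frac1{\alpha k},\frac\alpha k\Big].\tag{1}$$
This is the rule of Zhang et al. (2023), because $(1+\theta)/(1-\theta)=\alpha$.

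We erase the colors and consider two resolutions.

1. The **ranked planar tree shape** $\tilde T_N$ records the order of the splits and distinguishes left from right children.
2. The **ranked tree shape** $T_N$ records the order of the splits but forgets left and right.

The tree with $k$ tips is recovered by keeping the first $k-1$ splits. At either resolution, $P_N$ denotes the law of the observed tree, and $Q_N$ denotes its law when $\alpha=1$. The latter does not depend on $B$.

We say that $P_N$ is **contiguous** to $Q_N$ if $Q_N(E_N)\to0$ implies $P_N(E_N)\to0$ for all events $E_N$. The laws are **asymptotically singular** if $d_{TV}(P_N,Q_N)\to1$. Equivalently, there is a consistent test, one whose two error probabilities tend to zero. All our asymptotic statements also apply along subsequences. Constants $c,C>0$ may depend on $\alpha$ and on other fixed constants, but never on $N$.

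We use Doob's maximal inequalities and three further standard bounds (Hoeffding, 1963; Boucheron et al., 2013).

- *Hoeffding.* For sampling with or without replacement, $\mathbb P(|M_k-m|>t)\le2e^{-kt^2/2}$. Hence, for $\varepsilon>0$,
$$\mathbb P\big(|M_k-m|>Dk^{\varepsilon-1/2}\text{ for some }k\big)\le2\sum_{k\ge1}e^{-D^2k^{2\varepsilon}/2}\longrightarrow0\quad(D\to\infty).\tag{2}$$
- *Azuma.* A sum $S$ of martingale differences bounded by constants $c_j$ satisfies $\mathbb Ee^{tS}\le\exp(t^2\sum c_j^2/2)$.
- *Efron–Stein.* If $f$ is a function of independent variables and $f_k$ does not depend on the $k$th one, then $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$.

Let $P^*$ denote the model (1) with independent colors, each blue with probability $p$.

**Lemma 1.** *Let $k\le N/2$. An event determined by $\sigma_1,\dots,\sigma_k$ and $A_2,\dots,A_k$ has CRP-Tree probability at most $C$ times its $P^*$-probability, where $C$ is an absolute constant.*

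*Proof.* Given the colors, the attachments have the same law in both models. For a color sequence with $j$ blues among its $k$ entries, the ratio of the two probabilities is
$$\frac{\mathbb P(\mathrm{Bin}(N-k,p)=B-j)}{\mathbb P(\mathrm{Bin}(N,p)=B)} .$$
By the usual Stirling bounds, the numerator is at most $C(Np(1-p))^{-1/2}$ and the denominator is at least $c(Np(1-p))^{-1/2}$. ∎

## 3 The detection threshold

The resolution enters through one exponent,
$$\gamma=\begin{cases}2\lambda^2-1&\text{for ranked tree shapes},\\ \theta^2&\text{for ranked planar tree shapes}.\end{cases}$$
In both cases $-1/2<\gamma<1$. Define
$$V_N=\sum_{k=1}^N\Big(\frac Nk\Big)^{2\gamma}\asymp\begin{cases}N&\gamma<1/2,\\ N\log N&\gamma=1/2,\\ N^{2\gamma}&\gamma>1/2.\end{cases}\tag{3}$$

**Theorem 2.** *Fix $\alpha\in(1,\infty)$ and either resolution. For any sequence $1\le B=B_N\le N-1$, let*
$$\Lambda_N=\min\Big\{m^4V_N,\ \frac{\min(B,N-B)^2}{N}\Big\}.$$

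1. *$P_N$ is contiguous to $Q_N$ if and only if $\Lambda_N$ is bounded.*
2. *$P_N$ and $Q_N$ are asymptotically singular if and only if $\Lambda_N\to\infty$.*
3. *If $\min(B,N-B)=o(\sqrt N)$, then $d_{TV}(P_N,Q_N)\to0$.*

*Proof.* We assemble four propositions proved below. Exchanging the colors if necessary, assume $B\le N/2$. If $\Lambda_N$ is bounded, divide the indices into two classes according to which term attains the minimum. Propositions 6 and 7 give contiguity along the two classes. Proposition 7 also gives part 3.

Suppose $\Lambda_N\to\infty$. It suffices to treat subsequences on which $m^4N$ tends to infinity or is bounded. In the first case, since $1-m^2\ge2B/N$,
$$m^2(1-m^2)\sqrt N\ge\tfrac12\min\{m^2,1-m^2\}\sqrt N\to\infty,$$
and Proposition 10 gives singularity. In the second case $V_N/N\to\infty$, so $\gamma\ge1/2$ and Proposition 12 applies.

Contiguity and singularity cannot hold along the same subsequence. This gives both converse implications. ∎

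The condition $m^4V_N\to\infty$ says that $|B-N/2|\gg NV_N^{-1/4}$. Table 1 makes this explicit.

| Ranked tree shape | Ranked planar tree shape | Threshold for $\lvert B-N/2\rvert$ |
|---|---|---|
| $1<\alpha<3+2\sqrt3$ | $1<\alpha<3+2\sqrt2$ | $N^{3/4}$ |
| $\alpha=3+2\sqrt3$ | $\alpha=3+2\sqrt2$ | $N^{3/4}(\log N)^{-1/4}$ |
| $\alpha>3+2\sqrt3$ | $\alpha>3+2\sqrt2$ | $N^{1-\gamma/2}$ |

**Table 1: The undetectable window around a balanced trait.**

When $B=\lfloor N/2\rfloor$, every property that the Yule tree has with probability tending to one therefore also holds for the CRP-Tree, for every fixed $\alpha$. No estimator based on the uncolored tree is then consistent both at $1$ and at some $\alpha>1$. This contrasts with the paired-arrival model of Ben-Hamou and Velona (2023).

The planar exponent exceeds the non-planar one by $(1-\theta)^2/2$. So for each $\alpha>3+2\sqrt2$ there are sequences $B_N$ for which $\tilde T_N$ admits a consistent test and $T_N$ does not.

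In the balanced case, the total variation distance does not tend to zero. Four tips suffice to see this.

**Proposition 3.** *If $B/N\to1/2$, the probability that $T_4$ has two cherries tends to*
$$\frac13+\frac{(\alpha-1)^3}{8(\alpha+1)(\alpha+2)(2\alpha+1)} .$$
*Under $Q_N$ it equals $1/3$.*

*Proof.* In the limit, the first four colors are independent and fair. Tip 4 must attach to the tip outside the cherry of $T_3$. If both colors occur in $T_3$, a given majority tip is chosen with probability $a=\frac12\big(\frac{\alpha}{2\alpha+1}+\frac1{\alpha+2}\big)$, and the minority tip with probability $1-2a$. The cases $\sigma_1=\sigma_2=\sigma_3$, $\sigma_1=\sigma_2\ne\sigma_3$ and $\sigma_1\neq\sigma_2$ contribute
$$\tfrac1{12}+\tfrac a4+\tfrac12\big(\lambda(1-2a)+(1-\lambda)a\big)=\tfrac13+\tfrac{3\theta}4\big(\tfrac13-a\big).$$
Finally, $\frac13-a=(\alpha-1)^2/[6(\alpha+2)(2\alpha+1)]$. ∎

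For the rest of the article we fix $\varepsilon$ with $0<2\varepsilon<1-\max(\gamma,1/2)$.

## 4 Two colorings of one tree

We use a truncated second moment, as in contiguity proofs for block models (Mossel et al., 2015; Banks et al., 2016). Here the second moment is governed by an urn process that tracks the agreement of two colorings. The three regimes in (3) are the classical regimes of Friedman's urn (Freedman, 1965).

### 4.1 The second moment

For the non-planar resolution, place the new tip on the left or right by a fair coin at every split. This does not change $T_N$, so it suffices to bound the divergence between the laws of the resulting planar trees. For the planar resolution, let every coin say "left". Two independent coins disagree with probability $\kappa=1/2$ in the first case and $\kappa=0$ in the second. In both cases,
$$\gamma=(1-\kappa)\theta^2+\kappa(2\theta-1).\tag{4}$$

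Encode the planar tree by $J_1,\dots,J_{N-1}$, where $J_k\in\{1,\dots,k\}$ is the left-to-right position of the tip split at step $k$. Under the null, the $J_k$ are independent and uniform. Let $\omega$ consist of the color order and the coins. Let $c_k(j)$ be the color in position $j$ when there are $k$ tips; it is a function of $\omega$ and $J_1,\dots,J_{k-1}$. By (1), the likelihood ratio is
$$L=\mathbb E_\omega\prod_{k=1}^{N-1}w_k,\qquad w_k=\frac{1+\theta\sigma_{k+1}c_k(J_k)}{1+\theta\sigma_{k+1}M_k}.$$
For a set $\mathcal E$ of color orders, put $L_{\mathcal E}=\mathbb E_\omega[\mathbf 1_{\mathcal E}(\sigma)\prod w_k]$. For every event $E$, Cauchy–Schwarz gives
$$P_N(E)\le\mathbb P(\mathcal E^c)+\big(\mathbb E_QL_{\mathcal E}^2\big)^{1/2}Q_N(E)^{1/2}.\tag{5}$$

Take $\omega$, a copy $\omega'$ and a null sequence $J$, all independent. Primes refer to the second coloring. Let $\mathcal G_k$ be generated by the first $k$ colors and first $k-1$ coins of both copies, and by $J_1,\dots,J_{k-1}$. Define
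$$x_k=\frac{Nm-kM_k}{N-k},\qquad R_k=\frac1k\sum_{j=1}^kc_k(j)c_k'(j),\qquad Z_k=\mathbb E[w_kw_k'\mid\mathcal G_k].$$
Here $x_k=\mathbb E[\sigma_{k+1}\mid\mathcal G_k]$ is the mean of the unused colors, and $R_k$ is the **overlap** of the colorings. Both $w_kw'_k$ and $Z_k$ lie in $[\alpha^{-2},\alpha^2]$. Let $\hat{\mathbb P}$ be the probability measure with density $\prod_k(w_kw_k'/Z_k)$.

**Lemma 4.** *With $b(x,M)=(x-\theta M)/(1-\theta^2M^2)$, we have*
$$Z_k=1+\theta^2(R_k-M_kM_k')\,b(x_k,M_k)\,b(x_k',M_k'),$$
$$\mathbb E_QL_{\mathcal E}^2=\hat{\mathbb E}\Big[\mathbf 1_{\mathcal E}(\sigma)\mathbf 1_{\mathcal E}(\sigma')\prod_{k=1}^{N-1}Z_k\Big].$$

*Proof.* Write $t=\sigma_{k+1}$ and $t'=\sigma'_{k+1}$. The average of $w_kw_k'$ over $J_k$ is
$$\frac{1+\theta tM_k+\theta t'M'_k+\theta^2tt'R_k}{(1+\theta tM_k)(1+\theta t'M'_k)}=1+\frac{\theta^2tt'(R_k-M_kM_k')}{(1+\theta tM_k)(1+\theta t'M_k')}.$$
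The signs $t,t'$ are conditionally independent, and $t/(1+\theta tM)=(t-\theta M)/(1-\theta^2M^2)$. This gives the first identity. The second follows by writing $L_{\mathcal E}^2$ as an expectation over $(\omega,\omega')$ and changing measure. ∎

**Lemma 5.** *Let $\Delta_k=(k+1)R_{k+1}-kR_k$ and $\eta_k=\max\{|M_k|,|M_k'|,|x_k|,|x_k'|\}$. Then $|\Delta_k|\le3$ and*
$$\big|\hat{\mathbb E}[\Delta_k\mid\mathcal G_k]-\gamma R_k\big|\le C\eta_k^2 .$$

*Proof.* Let $(s,s')$ be the two colors of the split tip, and $(t,t')$ the two new colors. If the coins agree, the children have colors $(s,s')$ and $(t,t')$, so $\Delta_k=tt'$. Otherwise they have colors $(s,t')$ and $(t,s')$, so $\Delta_k=st'+ts'-ss'$.

Drop the index $k$ and put $y=(M,M',x,x')$. Then $\mathbb E[ww'\Delta\mid\mathcal G]$ equals
$$\begin{aligned}F(R,y)=\sum_{s,s',t,t'}&\frac{1+sM+s'M'+ss'R}{4}\cdot\frac{(1+tx)(1+t'x')}4\cdot\frac{(1+\theta st)(1+\theta s't')}{(1+\theta tM)(1+\theta t'M')}\\&\times\big[(1-\kappa)tt'+\kappa(st'+ts'-ss')\big].\end{aligned}$$
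This function is smooth on a neighborhood of $[-1,1]^5$. Reversing all four signs in the sum shows that $F(R,-y)=F(R,y)$. Taylor's theorem therefore gives $F(R,y)=F(R,0)+O(\eta^2)$.

At $y=0$, summing over $t,t'$ replaces them by $\theta s,\theta s'$ in the bracket. Thus $F(R,0)=\gamma R$ by (4). Finally, $\hat{\mathbb E}[\Delta\mid\mathcal G]=F/Z$, where $Z\ge\alpha^{-2}$ and $Z=1+O(\eta^2)$ by Lemma 4. ∎

### 4.2 Nearly balanced traits

**Proposition 6.** *If $m^4V_N$ is bounded, then $P_N$ is contiguous to $Q_N$.*

*Proof.* Put $\delta_k=\min(k,N-k)^{\varepsilon-1/2}$ and
$$\mathcal E=\{|M_k-m|\le D\delta_k\text{ and }|x_k-m|\le D\delta_k\text{ for all }1\le k<N\}.$$
Applying (2) to the color order and to its reversal shows that $\mathbb P(\mathcal E^c)\to0$ as $D\to\infty$, uniformly in $N$. By (5), it suffices to bound $\mathbb E_QL_{\mathcal E}^2$ for each fixed $D$.

Let $e_k=m^2+\delta_k^2$ and $a_k=e_k\sqrt{V_k}/k$. We first check that
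$$\sum_{k<N}e_k^2\le C,\qquad a:=\sum_{k<N}a_k\le C.\tag{6}$$
The first bound holds because $m^4N\le C$ and $\varepsilon<1/4$. For the second, (3) gives $m^2\sum_k\sqrt{V_k}/k\le Cm^2\sqrt{V_N}\le C$. With $\bar\gamma=\max(\gamma,1/2)$, it also gives
$$\sum_{k<N}\delta_k^2\frac{\sqrt{V_k}}k\le C\sum_{k\le N/2}k^{\bar\gamma+2\varepsilon-2}\sqrt{\log(k+1)}+CN^{\bar\gamma+2\varepsilon-1}\sqrt{\log N}.$$
This is bounded because $\bar\gamma+2\varepsilon<1$.

Next we bound the overlap. Let
$$\Pi_k=\prod_{j<k}\Big(1+\frac\gamma j\Big)\asymp k^\gamma,\qquad S_k=\sum_{j<k}\frac{\Pi_k}{\Pi_{j+1}}\big(\Delta_j-\hat{\mathbb E}[\Delta_j\mid\mathcal G_j]\big).$$
Azuma's inequality gives $\hat{\mathbb E}e^{tS_k}\le e^{Ct^2V_k}$ for all real $t$. When $\sigma,\sigma'\in\mathcal E$, we have $\eta_j^2\le Ce_j$. Solving the linear recursion of Lemma 5 then gives
$$k|R_k|\le|S_k|+Ck^\gamma+C\sum_{j<k}e_j(k/j)^\gamma\le|S_k|+C\sqrt{V_k},$$
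where the last step uses Cauchy–Schwarz and (6).

On the same event, Lemma 4 gives $Z_k\le\exp(Ce_k|R_k|+Ce_k^2)$. Using (6), and then Jensen's inequality with weights $a_k/a$, we obtain
$$\mathbb E_QL_{\mathcal E}^2\le C\,\hat{\mathbb E}\exp\Big(C\sum_ka_k\frac{|S_k|}{\sqrt{V_k}}\Big)\le C\sum_k\frac{a_k}a\,\hat{\mathbb E}\exp\Big(Ca\frac{|S_k|}{\sqrt{V_k}}\Big)\le C'e^{C'a^2}.$$
The right side is bounded. ∎

### 4.3 Rare traits

**Proposition 7.** *If $B=O(\sqrt N)$, then $P_N$ is contiguous to $Q_N$. If $B=o(\sqrt N)$, then $d_{TV}(P_N,Q_N)\to0$.*

*Proof.* Let $\beta_k=(1+M_k)/2$ and $z_k=(1+x_k)/2$ be the blue fractions among the used and unused colors. Take
$$\mathcal E=\{\beta_k\le Dp\text{ and }z_k\le Dp\text{ for all }1\le k<N\}.$$
The sequence $z_k$ is a nonnegative martingale with mean $p$, and so is $\beta_k$ in reversed time. Hence $\mathbb P(\mathcal E^c)\le2/D$. Fix $D$ and let $N$ be large.

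Let $U_k$ count the tips that are blue in both colorings. Then $R_k-M_kM_k'=4(U_k/k-\beta_k\beta_k')$. Since $b(-1,-1)=-1/(1+\theta)$, we can fix $\chi$ with
$$4\theta^2b(-1,-1)^2=(1-1/\alpha)^2<\chi<1.$$
Because $Dp\to0$, Lemma 4 gives $Z_k\le1+\chi U_k/k$ whenever $\sigma,\sigma'\in\mathcal E$. On this event we also have $U_1=0$.

In the notation of Lemma 5, $U_k$ increases by at most one at each step. It can increase only if one of the pairs $(t,t')$, $(s,t')$, $(t,s')$ is blue in both coordinates. Let $I_k$ indicate that such a pair occurs and that $\beta_k,\beta_k',z_k,z_k'\le Dp$. As $w_kw_k'/Z_k\le\alpha^4$,
$$\hat{\mathbb P}(I_k=1\mid\mathcal G_k)\le3\alpha^4D^2p^2 .$$
When $\sigma,\sigma'\in\mathcal E$, we have $\sum_{k<N}U_k/k\le\sum_{j<N}I_j\log(N/j)$. Successive conditioning gives
$$\mathbb E_QL_{\mathcal E}^2\le\prod_{j<N}\Big(1+3\alpha^4D^2p^2(N/j)^\chi\Big)\le\exp\Big(\frac{3\alpha^4D^2}{1-\chi}\cdot\frac{B^2}N\Big).$$
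Contiguity follows from (5).

If $B=o(\sqrt N)$, this bound tends to one. Since $L_{\mathcal E}\le L$ and $\mathbb E_QL_{\mathcal E}\ge1-2/D$,
$$\mathbb E_Q|L-1|\le\frac2D+\Big(\mathbb E_QL_{\mathcal E}^2-1+\frac4D\Big)^{1/2}.$$
Let $N\to\infty$ and then $D\to\infty$. ∎

## 5 Tests based on the uncolored tree

Let $n=\lfloor N/4\rfloor$. For each tip $u$ of $T_n$, let $\xi_u$ indicate that $u$ is not split at steps $n,\dots,2n-1$. We then call $u$ a **long branch**. Our tests use only the tree with $2n$ tips. By Lemma 1, it suffices to prove that their power tends to one under $P^*$.

### 5.1 Long branches

Let $\mathcal H$ be generated by all the colors and by $A_2,\dots,A_n$. Then
$$\mathbb E[\xi_u\mid\mathcal H]=q(\sigma_u),\qquad q(s)=\prod_{k=n}^{2n-1}(1-\pi_k(s)).$$
Under the null, this equals $q_0=(n-1)/(2n-1)$. Put $\zeta_u=\xi_u-q_0$ and $\mu=\mathbb E[\zeta\mid\mathcal H]$. We write $\|\cdot\|_F$ for the Frobenius norm.

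**Lemma 8.** *Let the vector $v$ and the symmetric matrix $W$ with zero diagonal be $\mathcal H$-measurable. Under both $P^*$ and the null,*
$$\operatorname{Var}(\langle v,\zeta\rangle\mid\mathcal H)\le\alpha\|v\|^2,$$
$$\mathbb E\Big[\big(\langle\zeta,W\zeta\rangle-\langle\mu,W\mu\rangle\big)^2\,\Big|\,\mathcal H\Big]\le C\big(\|W\|_F^2+\|W\mu\|^2\big).$$

*Proof.* Condition on $\mathcal H$. The $n$ attachments $A_{n+1},\dots,A_{2n}$ are independent, and each takes any given value with probability at most $\alpha/n$. Define $\zeta^{(k)}$ by ignoring $A_k$. It is independent of $A_k$, and $\zeta^{(k)}-\zeta$ is either zero or the unit vector at $A_k$. Efron–Stein gives the first bound. The same argument gives that bound for each $\zeta^{(k)}$.

For $u\ne w$, comparing products factor by factor gives
$$|\operatorname{Cov}(\xi_u,\xi_w)|\le\sum_{k=n}^{2n-1}\pi_k(\sigma_u)\pi_k(\sigma_w)\le\frac{\alpha^2}n .$$
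So the mean of $\langle\zeta,W\zeta\rangle$ is within $\alpha^2\|W\|_F$ of $\langle\mu,W\mu\rangle$.

Since $W$ has zero diagonal, ignoring $A_k$ changes the quadratic form by either $0$ or $2(W\zeta^{(k)})_{A_k}$. By Efron–Stein,
$$\operatorname{Var}\langle\zeta,W\zeta\rangle\le\frac{4\alpha}n\sum_{k=n+1}^{2n}\mathbb E\|W\zeta^{(k)}\|^2 .$$
Applying the first bound to each row of $W$ gives $\mathbb E\|W\zeta^{(k)}\|^2\le\alpha\|W\|_F^2+\|W\mathbb E\zeta^{(k)}\|^2$. Finally, $\|\mathbb E\zeta^{(k)}-\mu\|\le\alpha/\sqrt n$, which completes the proof. ∎

**Lemma 9.** *Let $\rho=\theta(1-\theta)m/(1-\theta^2m^2)$ and $r_s=1+\rho(s-m)$. Under $P^*$, uniformly in $p$,*
$$q(s)=2^{-r_s}+O_P(n^{-1/2}),\qquad s=\pm1 .$$

*Proof.* We have $-\log q(s)=\sum_{k=n}^{2n-1}\pi_k(s)+O(1/n)$. Since $\mathbb E|M_k-m|\le k^{-1/2}$, replacing $M_k$ by $m$ in (1) changes this sum by $O_P(n^{-1/2})$. After the replacement, the variables $k\pi_k(s)$ are independent and bounded, with mean
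$$\mathbb E\,\frac{1+\theta s\sigma_1}{1+\theta m\sigma_1}=1+\theta(s-m)\,b(m,m)=r_s .$$
The sum is therefore $r_s\log2+O_P(n^{-1/2})$. ∎

The numbers $r_\pm$ are the limiting attachment rates in Bhamidi et al. (2020, Theorem 3.8).

### 5.2 Counting long branches

**Proposition 10.** *Suppose $t_N:=(m^2(1-m^2)\sqrt N)^{1/2}\to\infty$. Then the test that rejects when $X=\sum_u\xi_u$ exceeds $n/2+t_N\sqrt n$ is consistent.*

*Proof.* Under the null, Lemma 8 gives $X=n/2+O_P(\sqrt n)$. Under $P^*$, Lemmas 8 and 9 and $M_n=m+O_P(n^{-1/2})$ give
$$X=n\big(p2^{-r_+}+(1-p)2^{-r_-}\big)+O_P(\sqrt n).$$
With weights $p$ and $1-p$, the rates $r_\pm\in[0,\alpha]$ have mean $1$ and variance $\rho^2(1-m^2)$. The function $2^{-r}$ is strongly convex on $[0,\alpha]$, and $|\rho|\ge\theta(1-\theta)|m|$. The main term is thus at least
$$n/2+cnm^2(1-m^2)\ge n/2+c't_N^2\sqrt n .\qquad∎$$

### 5.3 Clustering of long branches

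The count $X$ uses only the difference between the two splitting rates. Our second statistic also uses the fact that related tips tend to share a rate. It is an autocorrelation statistic in the spirit of Moran (1950).

Give left edges weight $\lambda_1$ and right edges weight $\lambda_2$. We take $(\lambda_1,\lambda_2)=(\lambda,\lambda)$ for the non-planar resolution and $(\lambda_1,\lambda_2)=(\theta,1)$ for the planar one. In both cases,
$$\lambda_1^2+\lambda_2^2-1=\lambda_1\theta+\lambda_2-1=\gamma .\tag{7}$$
For tips $u,w$ of the tree with $k$ tips, let $K_k(u,w)$ be the product of the weights on the path joining them, with $K_k(u,u)=1$. This matrix is positive semidefinite. Indeed, it is the covariance matrix at the tips of a fair sign passed down the tree with these edge correlations. Define
$$Y=\sum_{u\ne w}K_n(u,w)\zeta_u\zeta_w,\qquad G_k=\|K_k\|_F^2,\qquad H_k=\sum_{u,w\le k}K_k(u,w)\sigma_u\sigma_w .$$

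Both $Y$ and $G_n$ are functions of the observed tree and can be computed in one pass. Set $f(u)=\zeta_u$ at the tips, and $f(v)=\lambda_1f(v_1)+\lambda_2f(v_2)$ at an internal node with children $v_1,v_2$. Then $Y=2\lambda_1\lambda_2\sum_vf(v_1)f(v_2)$. The same recursion with squared weights and tip values $1$ gives $G_n-n$.

**Lemma 11.** *If $\gamma\ge1/2$ and $m^4n$ is bounded, then under $P^*$ both $G_n/V_n$ and $V_n/H_n$ are bounded in probability.*

The proof is in Appendix Section 7.1.

**Proposition 12.** *Suppose that $\gamma\ge1/2$, that $m^4N$ is bounded, and that $t_N:=(m^4V_N)^{1/4}\to\infty$. Then the test that rejects when $Y>t_N\sqrt{G_n}$ is consistent.*

*Proof.* Write $K=K_n$ and $V=V_N\asymp V_n$, and apply Lemma 8 with $W=K-I$. Under the null $\mu=0$, so the rejection probability is at most $C/t_N^2$.

Under $P^*$, write $\mu_u=a_1\sigma_u+a_0$. The hypotheses give $m^2=O(n^{-1/2})$. Since $V=o(N^2)$, they also give $|m|\sqrt n\to\infty$. Lemma 9, with $r_\pm=1-\rho m\pm\rho$, yields
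$$a_1=-\tfrac{\log2}2\,\rho\,(1+o_P(1)),\qquad a_0=O_P(n^{-1/2}).$$
In particular, $\|\mu\|^2=O_P(\sqrt n)=O_P(\sqrt V)$.

Let $\Theta=\langle\mu,K\mu\rangle$. The largest eigenvalue of $K$ is at most $\sqrt{G_n}$. The triangle inequality for the seminorm defined by $K$ therefore gives
$$\sqrt\Theta\ge|a_1|\sqrt{H_n}-|a_0|\sqrt n\,G_n^{1/4}.$$
By Lemma 11, the first term is, in probability, at least of order $|m|\sqrt V=t_NV^{1/4}$. The second is $O_P(V^{1/4})$. Hence
$$t_N^2\sqrt V/\Theta=O_P(1).\tag{8}$$

Positive semidefiniteness gives $\|K\mu\|^2\le\sqrt{G_n}\,\Theta$. So Lemma 8 and (8) imply
$$Y=\Theta-\|\mu\|^2+O_P\big(\sqrt{G_n}+G_n^{1/4}\sqrt\Theta+\|\mu\|\big)=\Theta\,(1+o_P(1)).$$
By (8) and $G_n=O_P(V)$, the ratio $Y/(t_N\sqrt{G_n})$ tends to infinity in probability. ∎

## 6 Discussion and Extensions

For fixed $\alpha>1$, Theorem 2 identifies exactly when an uncolored ranked CRP-Tree can be told apart consistently from a Yule tree. This is possible at every fixed trait frequency in $(0,1)$ except $1/2$.

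The result is compatible with the simulations of Zhang et al. (2023), because the effects can be small. For $\alpha=10$ and $p=0.1$, the limit of $X/n$ is about $0.502$, against $0.5$ under the null. This difference is far below sampling noise at 200 tips. Our tests attain the optimal orders of magnitude, but we make no claim about their constants or their power on small trees.

### 6.1 Possible extensions

We proved contiguity in one direction only, and we did not identify the limiting likelihood ratio at the threshold. The impossibility results also hold for unranked shapes, which are functions of $T_N$. Both tests use the ranking, however, so the threshold for unranked shapes remains open.

The assumption that $\alpha$ is fixed cannot simply be dropped. For $B=N/2$ and $\alpha\to\infty$ with $N$ fixed, the root separates the two colors with limiting probability above $1/2$ (Zhang et al., 2023, Theorem 7). An even root split has Yule probability $1/(N-1)$. It would be interesting to find the detection boundary when $\alpha$ varies with $N$.

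## References

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *Conference on Learning Theory*.

Ben-Hamou, A. and Velona, V. (2023). Inference in balanced community modulated recursive trees. arXiv:2305.15206.

Bhamidi, S., Fan, R., Fraiman, N. and Nobel, A. (2020). Community modulated recursive trees and population dependent branching processes. arXiv:2004.02697.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Dragomir, D., Allman, E. S. and Rhodes, J. A. (2022). Parameter identifiability of a multitype pure-birth model of speciation. arXiv:2206.09057.

Fallesen, L. T., Pauli, S., James, E. S., Andersen, L. N. and Hobolth, A. (2026). Markov embedding of ranked unlabelled evolutionary trees and its applications. arXiv:2604.15889.

Freedman, D. A. (1965). Bernard Friedman's urn. *Annals of Mathematical Statistics* 36, 956–970.

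Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Moran, P. A. P. (1950). Notes on continuous stochastic phenomena. *Biometrika* 37, 17–23.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162, 431–461.

Popovic, L. and Rivas, M. (2014). Topology and inference for multi-type Yule trees. arXiv:1409.2957.

Zhang, J., Preising, G. A., Schumer, M. and Palacios, J. A. (2023). CRP-Tree: A phylogenetic association test for binary traits. arXiv:2302.09402.

## 7 Appendix

### 7.1 Proof of Lemma 11

We work under $P^*$. Let $\ell=V_n/n^{2\gamma}=\sum_{k\le n}k^{-2\gamma}\geq 1$, and let $\mathcal F_k$ be generated by $\sigma_1,\dots,\sigma_k,A_2,\dots,A_k$. Given $\mathcal F_k$, the pair $(A_{k+1},\sigma_{k+1})$ equals $(u,s)$ with probability
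$$\frac{1+\theta s\sigma_u}{2k}\cdot\frac{1+ms}{1+\theta sM_k}.\tag{9}$$
We call the first factor the **reference law**. Under it, $u$ is uniform and $s$ has conditional mean $\theta\sigma_u$. The second factor is always bounded. If $|M_k-m|\le Dk^{\varepsilon-1/2}$, it equals $1+O(\nu_k)$, where $\nu_k=|m|+Dk^{\varepsilon-1/2}$.

**Upper bound on $G_n$.** By (7), splitting tip $u$ gives
$$G_{k+1}-G_k=2\gamma\sum_{w\ne u}K_k(u,w)^2+1+2\lambda_1^2\lambda_2^2 .$$
So, while the bound on $M_k$ holds,
$$\mathbb E[G_{k+1}\mid\mathcal F_k]\le\Big(1+\frac{2\gamma(1+C\nu_k)}k\Big)G_k+3 .$$
Let $\Gamma_k=\prod_{i<k}(1+2\gamma(1+C\nu_i)/i)$. Since $\sum_{i\le n}\nu_i/i$ is bounded, $\Gamma_k\asymp k^{2\gamma}$ for $k\le n$. The process
$$\frac{G_k}{\Gamma_k}+3\sum_{i=k}^{n-1}\frac1{\Gamma_{i+1}},$$
stopped when the bound on $M_k$ first fails, is a nonnegative supermartingale with initial value at most $C\ell$.

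Let $\delta>0$. By (2) and the maximal inequality, there are $D,D'$ such that, with probability at least $1-\delta$, the bounds
$$|M_k-m|\le Dk^{\varepsilon-1/2},\qquad G_k\le D'k^{2\gamma}\ell\tag{10}$$
hold for all $k\le n$. Taking $k=n$ proves $G_n=O_P(V_n)$. We keep $\delta,D,D'$ fixed from now on.

**A recursion for $H_k$.** Let $g_u=\sum_{w\ne u}K_k(u,w)\sigma_w$. Splitting $u$ with new color $s$ gives
$$H_{k+1}-H_k=2\big(\lambda_1s+(\lambda_2-1)\sigma_u\big)g_u+1+2\lambda_1\lambda_2s\sigma_u .$$
By (7) and $\sum_u\sigma_ug_u=H_k-k$, the mean of this increment under the reference law is
$$\frac{2\gamma H_k}k+c_0,\qquad c_0=1-2\gamma+2\lambda_1\lambda_2\theta .$$
We have $c_0=1$ in the planar case and $c_0=1+2(1-\lambda)^2(1+2\lambda)$ in the non-planar case. Thus $c_0\ge1$.

Positive semidefiniteness gives $H_k\ge0$ and $\|g\|^2\le2\sqrt{G_k}H_k+2k$. Hence, under both the reference law and (9), the second moment of the increment is at most $C\Phi_k$, where
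$$\Phi_k=1+\sqrt{G_k}\,H_k/k .$$

Let $\Omega_k=\prod_{i<k}(1+2\gamma/i)\asymp k^{2\gamma}$ and $h_k=H_k/\Omega_k$. We obtain
$$h_{k+1}-h_k=\frac{c_0}{\Omega_{k+1}}+d_k+f_k,$$
where $d_k$ is a martingale difference and $f_k$ is the $\mathcal F_k$-measurable correction due to the second factor of (9). While (10) holds, Cauchy–Schwarz gives
$$\mathbb E[d_k^2\mid\mathcal F_k]\le Ck^{-4\gamma}\Phi_k,\qquad|f_k|\le C\nu_kk^{-2\gamma}\sqrt{\Phi_k}.\tag{11}$$

**Lower bound on $H_n$.** Fix $j$ and take $n\ge2j$. The constants $c,C$ below do not depend on $j$. Define
$$\ell_j=\sum_{k=j}^{n-1}k^{-2\gamma},\qquad h^*=h_j+\sum_{k=j}^{n-1}\frac{c_0}{\Omega_{k+1}} .$$
Then $h^*$ is $\mathcal F_j$-measurable, and $h^*\ge c\ell_j\ge c'j^{1-2\gamma}$.

Let $\tau$ be the first $k\in[j,n]$ at which (10) fails or $h_k>2h^*$, with $\tau=n$ if there is none. For $j\le k<\tau$,
$$\Phi_k\le Ck^{3\gamma-1}\ell^{1/2}h^*.$$
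The term $1$ in $\Phi_k$ is absorbed because $k^{3\gamma-1}j^{1-2\gamma}\ge j^\gamma\ge1$. Set
$$\psi=\big(|m|n^{(1-\gamma)/2}+j^{\varepsilon-\gamma/2}\big)\frac{\ell^{1/4}}{\ell_j^{1/2}} .$$
Summing (11), and using $\varepsilon<\gamma/2$, gives
$$\sum_{k=j}^{\tau-1}\mathbb E[d_k^2\mid\mathcal F_k]\le Cj^{-\gamma}\ell^{1/2}h^*\le C\psi^2(h^*)^2,$$
$$\sum_{k=j}^{\tau-1}|f_k|\le C\ell^{1/4}\sqrt{h^*}\sum_{k=j}^{n}\nu_kk^{-(1+\gamma)/2}\le C\psi h^* .$$

We claim that $\lim_{j\to\infty}\limsup_{n\to\infty}\psi=0$. Recall that $|m|=O(n^{-1/4})$.

- If $\gamma=1/2$, then $\psi=O((\log n)^{-1/4})$ for fixed $j$.
- If $\gamma>1/2$, then $\ell$ is bounded and $|m|n^{(1-\gamma)/2}\to0$. Thus $\limsup_n\psi\le Cj^{\varepsilon-(1-\gamma)/2}$, which tends to zero by the choice of $\varepsilon$.

Doob's $L^2$ inequality, applied conditionally on $\mathcal F_j$, now allows us to fix $j$ so that for all large $n$,
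$$\max_{j\le i\le\tau}\Big|\sum_{k=j}^{i-1}(d_k+f_k)\Big|\le\frac{h^*}2$$
with probability at least $1-\delta$. On this event, $h_i\le3h^*/2$ for all $j\le i\le\tau$. If (10) also holds throughout, then $\tau=n$ and $h_n\ge h^*/2\ge c\ell_j$.

For this fixed $j$, the ratio $\ell_j/\ell$ is bounded away from zero. Therefore $H_n\ge c_\delta n^{2\gamma}\ell=c_\delta V_n$ with probability at least $1-2\delta$ for all large $n$, where $c_\delta>0$. Since $\delta$ is arbitrary, $V_n/H_n=O_P(1)$. ∎
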